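# Short Proofs for Combinatorial Voter Control in Plurality Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial voter control, an agent picks at most $k$ voters, and each of them brings a whole bundle of voters into the election or takes it out. Kellerhals, Korenwein, Zschoche, Bredereck, and Chen studied this problem for the Plurality rule. For symmetric bundles of size at most three, they showed that making a candidate lose takes polynomial time. Making her win is NP-hard, but takes polynomial time if there are only two candidates.

We give a short, self-contained proof of this theorem. All tractable cases follow from one recurrence, which treats paths, cycles, and their unions alike and lowers the running-time bound from quintic to quadratic in the number of voters. For hardness, a path on four voters per variable suffices when adding, and one bundle per vertex suffices when deleting. We also shorten the proof of the same authors' parameterized classification of the four control variants.

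## 1 Introduction

Bartholdi, Tovey, and Trick [2] asked how hard it is to make a given candidate win by changing who takes part in an election (*constructive* control). Hemaspaandra, Hemaspaandra, and Rothe [8] asked the same about making her lose (*destructive* control). In the combinatorial model of Bulteau et al. [3], one unit of budget buys a bundle of voters, and bundles may overlap.

Kellerhals et al. [10] compared the constructive and destructive goals in this model under the Plurality rule, both for adding and for deleting voters. Their main result separates the two goals for symmetric bundles of size at most three, that is, when the bundles are the closed neighborhoods in a union of paths and cycles. Their algorithm is built in four stages:

1. a dynamic program over the intervals of a path, justified by an exchange argument that splits long solutions;
2. a reduction from a cycle to nine paths;
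3. a second dynamic program that combines the components;
4. reductions that transfer the result to the other variants.

We replace these stages by one observation. The voters can be numbered so that neighbors are at most two positions apart. Exhaustive search in this order then needs to remember only its last four decisions and the remaining budget.

**Related Work.** The closest earlier proof is the one in [10], and we know of no later simplification. Statement numbers below refer to its arXiv version.

Scanning a layout of small bandwidth is a classical technique; see Monien and Sudborough [11]. Amini, Fomin, and Saurabh [1] treat partial domination with weights in $\{0,1\}$ on tree decompositions. De, Dey, and Sanyal [5] use tree decompositions for a different model of voter control in networks. We do not claim a new algorithmic technique. Our point is that a plain scan with signed weights makes the structural analysis in [10] unnecessary.

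For NP-hardness of adding voters, [10] cites Bulteau et al. [3]. For deleting voters, it adapts their reduction, which uses a cycle of eight voters per variable. Our reduction for adding takes its registered scores from [3, proof of Theorem 4] and uses a smaller gadget. Our reduction for deleting follows the covering idea that [10, Theorem 4] uses for large disjoint bundles.

**Paper Outline.** Section 2 fixes notation, and Section 3 states the problems and results. Section 4 proves the main theorem. Section 5 draws a consequence for unlimited budgets, and Section 6 concludes. The parameterized classification is proved in the appendix.

## 2 Preliminaries

We follow the notation of [3, 10] and write $[n]=\{1,\dots,n\}$. For a weight function $w$ and a set $Y$, let $w(Y)=\sum_{y\in Y}w(y)$.

**Elections.** An election $(C,V)$ has a set $C$ of $m$ candidates and a set $V$ of voters. A *$c$-voter* is a voter whose favorite is $c$, and the *score* $s_c(V)$ counts the $c$-voters in $V$. All candidates of maximum score *win*, and the others *lose*.

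**Combinatorial Bundling Functions.** A *bundling function* on a voter set $X$ assigns to each $x\in X$ a *bundle* $\kappa(x)\subseteq X$ containing $x$. We put $\kappa(S)=\bigcup_{x\in S}\kappa(x)$. The function is

- *symmetric* if $y\in\kappa(x)$ implies $x\in\kappa(y)$;
- *disjoint* if any two bundles are equal or disjoint, which implies symmetry;
- *anonymous* if voters with the same favorite have the same bundle and belong to the same bundles.

**Bundling Graphs.** For symmetric $\kappa$, the *bundling graph* joins distinct voters $x,y$ whenever $y\in\kappa(x)$. The bundles are its closed neighborhoods. If they have size at most three, then every component is a path (possibly a single vertex) or a cycle.

**Complexity.** We cite only the following facts. The problem 3-SAT is NP-hard [9], and so is Vertex Cover on graphs of maximum degree three [7]. Parameterized by solution size, Clique is W[1]-hard and Dominating Set is W[2]-hard [6].

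## 3 Central Problem

The four variants are called C-Cons-Add, C-Cons-Del, C-Des-Add, and C-Des-Del.

> **Input:** An election $(C,V)$, a candidate $p\in C$, a budget $k$, and a bundling function $\kappa$ on a voter set $X$. For Add, $X$ is a set $W$ of unregistered voters disjoint from $V$. For Del, $X=V$.
>
> **Question:** Is there a set $S\subseteq X$ with $|S|\le k$ such that $p$ wins (Cons) or loses (Des) the *final election*, whose voter set is $V\cup\kappa(S)$ (Add) or $V\setminus\kappa(S)$ (Del)?

We write $|I|$ for the input size and $n=|X|$. We may assume $k\le n$.

**Our Contributions.** The main theorem comprises Observation 1, Proposition 2, Theorem 2, and Corollaries 1 and 2 of [10].

**Theorem 1.** *Under the Plurality rule, for symmetric bundling functions with bundles of size at most three:*

1. *C-Cons-Add and C-Cons-Del are NP-hard when the number of candidates is unbounded.*
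2. *With two candidates, C-Cons-Add and C-Cons-Del can be solved in $O(|I|+kn)$ time.*
3. *With any number $m$ of candidates, C-Des-Add and C-Des-Del can be solved in $O(|I|+mkn)$ time.*

The bounds stated in [10] for the last two parts are $O(n^5)$ and $O(mn^5)$, not counting the time to read the registered votes.

The second theorem is [10, Theorem 1], which settled a conjecture from [3, 4]. Appendix A proves it for all four variants together and without integer programming.

**Theorem 2.** *Under the Plurality rule, each of the four variants is*

1. *W[2]-hard for the parameter $k$, even with two candidates and symmetric bundles;*
2. *W[1]-hard for the parameter $k$, even with two candidates and bundles of size at most three (not required to be symmetric);*
3. *solvable in $2^m\cdot|I|^{O(1)}$ time if $\kappa$ is anonymous.*

We do not revisit Theorems 3–5 of [10], which concern disjoint bundles.

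**Relations between the Four Variants.** One identity takes the place of reductions between the variants. Fix distinct candidates $a$ and $z$. For Add, let $w_{a,z}$ give weight $+1$ to the $a$-voters in $X$, weight $-1$ to the $z$-voters, and weight $0$ to all other voters. For Del, reverse the signs. Counting votes gives the following.

**Observation 1.** *In the final election, the score of $a$ minus the score of $z$ is*
$$s_a(V)-s_z(V)+w_{a,z}(\kappa(S)).$$

Voters of weight zero must be kept. Suppose that $V$ is a single $p$-voter, $k=1$, and $W$ is a path of three voters with favorites $g,c,g$. Then the middle voter is the only choice that makes $p$ lose. The Turing reduction in [10, Proposition 1] discards this voter when comparing $g$ with $p$, so using weights also repairs that step.

## 4 Controlling Voters with Symmetric and Small Bundles

We begin with the two hardness results and then give the algorithm.

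**Proposition 1.** *C-Cons-Add is NP-hard even if $\kappa$ is symmetric and every component of the bundling graph is a path on four voters.*

*Proof.* We reduce from 3-SAT, first applying the usual normalization [12]. Replace the occurrences of each variable by fresh variables $y_1,\dots,y_q$, and force these to be equal by the clauses $\neg y_j\vee y_{j+1}$, with indices modulo $q$. After negating some variables throughout, every variable $x$ has two positive occurrences $x_1,x_2$ and one negative occurrence $\bar x$. Let $\nu\ge3$ be the number of variables.

The candidates are $p$, a rival $d$, and the clauses. Register $\nu$ voters for $d$, none for $p$, and $\nu-|c|+1$ for each clause $c$, where $|c|\le 3$ is its number of literals. Each occurrence is an unregistered voter whose favorite is its clause. For each variable $x$, create one more unregistered voter $p_x$ with favorite $p$, and form the path
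$$x_1\;-\;x_2\;-\;p_x\;-\;\bar x .$$
Set $k=\nu$. Since $d$ has $\nu$ points and $p$ can get at most $\nu$,

> $(*)$ $p$ wins if and only if every $p_x$ is added and every clause has an occurrence that is not added.

Given a satisfying assignment, select $\bar x$ for each true variable $x$ and $x_2$ for each false one. This adds all voters $p_x$ and exactly the false occurrences, so $p$ wins.

Conversely, suppose that a selection of any size makes $p$ win. Set $x$ to true exactly if $\bar x$ is added. Every bundle containing $p_x$ contains either $\bar x$ or both $x_1$ and $x_2$. Hence all false occurrences are added, and by $(*)$ every clause has a true one. ∎

**Proposition 2.** *C-Cons-Del is NP-hard even for disjoint bundles of size at most three.*

*Proof.* Let $(G,k)$ be a Vertex Cover instance of maximum degree three. The candidates are $p$ and the edges of $G$. For each vertex, create one bundle consisting of an $e$-voter for each incident edge $e$. Add one $p$-voter with a singleton bundle.

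Every edge has score two, and $p$ has score one. Deleting the bundles of a vertex cover therefore makes $p$ win. Conversely, if $p$ wins, then every edge has lost a voter, so the vertices whose bundles were deleted form a vertex cover. ∎

All tractable cases rest on the next lemma.

**Lemma 1.** *Let $\kappa$ be a symmetric bundling function on $n$ voters with bundles of size at most three. Let $w$ assign integer weights to the voters, and let $k\ge1$. Then $\max_{|S|\le k}w(\kappa(S))$ can be computed with $O(kn)$ arithmetic operations.*

*Proof.* Number the voters $1,\dots,n$, one component after another. Along each path or cycle, assign its block of numbers in the pattern
$$1,3,5,\dots,6,4,2,$$
shifted by the number of voters in earlier components. Neighbors then differ by at most two, so

> $(**)$ $\kappa(i)\cap\kappa(j)=\emptyset$ whenever $|i-j|>4$.

For $i\in[n+1]$, $0\le r\le k$, and $R\subseteq[i-1]$, let $F(i,r,R)$ be the best additional weight available once $R$ has been selected:
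$$F(i,r,R)=\max\bigl\{\,w(\kappa(T)\setminus\kappa(R)) : T\subseteq\{i,\dots,n\},\ |T|\le r\,\bigr\}.$$
We want $F(1,k,\emptyset)$. If $i=n+1$ or $r=0$, then $F(i,r,R)=0$. Otherwise, distinguishing $i\notin T$ from $i\in T$ gives
$$F(i,r,R)=\max\bigl\{F(i+1,r,R),\ \ w(\kappa(i)\setminus\kappa(R))+F(i+1,r-1,R\cup\{i\})\bigr\}.$$

By $(**)$, removing from $R$ all voters smaller than $i-4$ changes none of the sets $\kappa(T)\setminus\kappa(R)$ in the definition of $F(i,r,R)$. So we only need the values with $R\subseteq\{i-4,\dots,i-1\}$. There are at most $16(n+1)(k+1)$ of them. In order of decreasing $i$, each takes a constant number of operations. ∎

*Proof of Theorem 1.* Part 1 follows from Propositions 1 and 2.

For the other parts, tally the initial scores in $O(|I|)$ time, which settles the case $k=0$. By Observation 1 and Lemma 1, the largest achievable lead of one given candidate over another can be computed in $O(kn)$ time, for adding as well as for deleting. If $C=\{p,g\}$, then $p$ can be made to win exactly if her largest lead over $g$ is nonnegative. For arbitrary $C$, she can be made to lose exactly if the largest lead of one of her $m-1$ rivals over her is positive. ∎

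## 5 Controlling Voters with Unlimited Budget

The converse direction in Proposition 1 holds for selections of any size. A polynomial-time algorithm that finds some solution whenever one exists would therefore decide 3-SAT. This gives the inapproximability result [10, Theorem 6] for a restricted class of bundles.

**Corollary 1.** *With an unbounded number of candidates, C-Cons-Add with unlimited budget is NP-hard, even for symmetric bundles of size at most three. Unless $\mathrm P=\mathrm{NP}$, the minimum solution size on these instances has no polynomial-time approximation algorithm of any ratio.*

The reduction in [10] needs only three candidates, but it uses non-symmetric bundles of size five.

## 6 Conclusion

For symmetric bundles of size at most three, the gap between the two goals has a simple explanation. To make $p$ lose, one maximizes a single score difference for each rival, and one scan does this. To make $p$ win, one must control the differences to all rivals at once, and these can encode the clauses of a formula. A natural next question is whether the time bound in Lemma 1 can be made linear for weights in $\{-1,0,1\}$.

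## Appendix A. The Parameterized Results for All Four Variants

The encodings of Dominating Set and Clique below come from [10] and [3]. We translate them into elections once, for all variants.

**Lemma 2.** *Suppose we are given a bundling function $\kappa$ on $X$, weights $w\colon X\to\{-1,+1\}$, and integers $k$ and $t$ with $1\le t\le w(X)$. For each variant, one can build in polynomial time a two-candidate instance with budget $k$ that is a yes-instance if and only if $w(\kappa(S))\ge t$ for some $S\subseteq X$ with $|S|\le k$. Its bundling function is $\kappa$, possibly extended by new voters with singleton bundles.*

*Proof.* Let $C=\{p,g\}$. Put $(a,z,\varepsilon)=(p,g,0)$ for Cons and $(a,z,\varepsilon)=(g,p,1)$ for Des. The goal is then that $a$ leads $z$ by at least $\varepsilon$. Assign favorites to the voters in $X$ so that $w_{a,z}=w$.

For Add, let $W=X$ and register $t-\varepsilon$ voters for $z$. For Del, let $V$ consist of $X$ and $w(X)-t+\varepsilon$ new $a$-voters with singleton bundles. Deleting a new voter never helps.

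In both cases $s_z(V)-s_a(V)=t-\varepsilon$. By Observation 1, a set $S\subseteq X$ achieves the goal exactly if $w(\kappa(S))\ge t$. ∎

*Proof of Theorem 2.*

*Part 1.* Let $(G,k)$ be a Dominating Set instance. Apply Lemma 2 to $X=V(G)$, with closed neighborhoods as bundles, $w\equiv1$, and $t=|X|$. Then $w(\kappa(S))\ge t$ says exactly that $S$ dominates $G$.

*Part 2.* Let $(G,h)$ be a Clique instance with $4\le h\le|V(G)|$. Put $k=\binom h2$ and $t=k-h>0$. Add disjoint copies of $K_{3,3}$ until $|E(G)|-|V(G)|\ge t$; this creates no $h$-clique. Apply Lemma 2 to $X=V(G)\cup E(G)$. A vertex has weight $-1$ and a singleton bundle. An edge has weight $+1$, and its bundle consists of itself and its two ends.

The $k$ edges of an $h$-clique attain weight $t$. Conversely, if $|S|\le k$, then $\kappa(S)$ is a subgraph with $e\le k$ edges and, say, $v$ vertices. Suppose that $e-v\ge k-h$. Then $v\le h$, and
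$$\frac{v(v-3)}2=\binom v2-v\ \ge\ e-v\ \ge\ \frac{h(h-3)}2>0$$
forces $v\ge h$. Thus $v=h$ and $e=k$, so the subgraph is an $h$-clique.

*Part 3.* Voters with the same favorite have the same bundle, so there are at most $m$ distinct bundles. Try every subfamily of at most $k$ of them. ∎
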